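\documentclass[reqno]{amsart}
\usepackage[hidelinks]{hyperref}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[The last pivot of a perturbed Higham squared matrix]{On a short proof of the last pivot formula for perturbed Higham squared matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F05, 15A23}

\begin{document}

\begin{abstract}
Partial pivoting allows the entries of an $n$ by $n$ matrix to grow by a factor of $2^{n-1}$, and Higham and Higham described all real matrices for which this happens. Edelman, Urschel, and Zhu took such a matrix in normal form, perturbed one entry, and found the exact last pivot of the LU factorization without pivoting, whenever that factorization exists. We give a shorter proof of their theorem in its full generality. The tail sums of the last row of $L^{-1}$ satisfy a first order recurrence. Running it backward from the perturbed row produces the numerator of the formula, and running it forward produces the denominator. No determinants or matrix inversion identities are needed, and the same argument covers a perturbation of a whole row.
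\end{abstract}

\maketitle

\section{Introduction to the Last Pivot Formula}

The accuracy of Gaussian elimination in floating point arithmetic depends on the growth factor, the ratio of the largest magnitude that appears during elimination to the largest magnitude in the input. With partial pivoting this ratio is at most $2^{n-1}$, and Wilkinson \cite[p.~212]{wilkinson} showed that equality holds for
\begin{equation}\label{eq:wilk}
W = \begin{pmatrix*}[r]
1 & & & & 1 \\
-1 & 1 & & & 1 \\
\vdots & \ddots & \ddots & & \vdots \\
-1 & \cdots & -1 & 1 & 1 \\
-1 & \cdots & -1 & -1 & 1
\end{pmatrix*}.
\end{equation}
Exponential growth can occur in applications \cite{foster,wright} and for sparse matrices \cite{shah}. A considerable literature addresses why large growth is nevertheless seldom seen \cite{sankar,trefethen,schreiber,urschel}. Higham and Higham \cite{higham} determined every real matrix with growth $2^{n-1}$ (Proposition \ref{prop}). Following Edelman, Urschel, and Zhu \cite{euz}, we call these Higham$^2$ matrices. The main theorem of \cite{euz}, restated below as Theorem \ref{theorem}, measures how fragile their growth is. For a Higham$^2$ matrix in normal form with one entry perturbed, it gives the last pivot of the LU factorization without pivoting, provided that the factorization exists.

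The proof in \cite{euz} is the closest earlier work and the only proof known to us. (Zhu's thesis \cite{zhu} contains some of the same results, but we have not been able to consult it.) It begins with a lemma for general matrices, which writes the pivot as a quotient of determinants, applies the matrix determinant lemma to each, and compares the outcomes through a block formula for $A^{-1}$. It then writes down the inverse of the lower triangular factor, evaluates three products involving the inverse factors, and recombines the resulting expression into a single fraction.

Our proof replaces these steps with one scalar recurrence. It starts from the standard fact that the last row of $L^{-1}$ is orthogonal to all but the last column of $LU$, which Trefethen \cite[Section 3]{trefethen}, for example, uses to study the last pivot of a random matrix. For a perturbed Higham$^2$ matrix, this orthogonality is a recurrence for the tail sums of that row. We solve it outward from the perturbed row, and the two directions give the numerator and the denominator of the formula separately. The formula belongs to \cite{euz}, and our contribution is this derivation. Section \ref{sec:theory} contains the complete proof, and Section \ref{sec:example} follows the recurrence through an example.

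\section{A Doubling Recurrence \& Higham$^2$ Matrices}\label{sec:theory}

In this section we state the normal form of a Higham$^2$ matrix (Proposition \ref{prop}), prove the last pivot formula (Theorem \ref{theorem}), and record what the same proof gives for a whole row (Corollary \ref{cor:row}). Throughout, $n \ge 2$. An LU factorization is a product $LU$ with $L$ lower unitriangular and $U$ upper triangular, and its last pivot is $U_{nn}$. We write $\bm e_i$ for the $i^{th}$ standard basis vector, $\bm 1$ for the all-ones vector, and $\hat U^{-1}_{jk}$ for the $(j,k)$ entry of $\hat U^{-1}$. Indices start at one and empty sums are zero.

\begin{proposition}[{\cite[Theorem 2.2]{higham}, as normalized in \cite{euz}}]\label{prop}
Suppose that $A \in \mathrm{GL}_n(\mathbb{R})$ has $\|A\|_{\max} = 1$ and growth factor $2^{n-1}$ under partial pivoting. Then there are a $\pm 1$ diagonal matrix $D$, a permutation matrix $P$, and an upper triangular $\hat U \in \mathrm{GL}_{n-1}(\mathbb{R})$ such that
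\begin{equation}\label{eq:form}
DPA = \begin{pmatrix} \hat L \hat U & \bm 1 \\ -\bm 1^T \hat U & 1 \end{pmatrix} = WV, \qquad V = \begin{pmatrix} \hat U & 0 \\ 0 & 1 \end{pmatrix},
\end{equation}
where $\hat L$ is the leading $(n-1) \times (n-1)$ block of the matrix $W$ in Equation \ref{eq:wilk}.
\end{proposition}

The second equality in Equation \ref{eq:form} is block multiplication. The proposition serves only to identify the class of matrices. As in \cite{euz}, the theorem takes the form \ref{eq:form} with $P = D = I$ as its hypothesis, and we do not need the condition $\|A\|_{\max} = 1$.

\begin{theorem}[{\cite[Theorem 2.3]{euz}}]\label{theorem}
Let $A = WV$ be as in Equation \ref{eq:form}, for any upper triangular $\hat U \in \mathrm{GL}_{n-1}(\mathbb{R})$, and let $\epsilon \in \mathbb{R}$. If $A + \epsilon\, \bm e_i \bm e_j^T$ has an LU factorization, then its last pivot is
\begin{equation}\label{eq:main}
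p_\epsilon^{(i,j)} = \begin{cases}
\dfrac{1}{2^{1-n} + \epsilon\, 2^{-i} \sum_{\ell=1}^{n-j} 2^{-\ell} \hat U^{-1}_{j,n-\ell}} & \text{if } i < j < n, \\[3.5ex]
\dfrac{1 + \tfrac12 \epsilon \big( \hat U^{-1}_{ji} - \sum_{\ell=1}^{i-j} 2^{-\ell} \hat U^{-1}_{j,i-\ell} \big)}{2^{1-n} + \epsilon \big( 2^{1-n} \hat U^{-1}_{ji} + 2^{-i} \sum_{\ell=1}^{n-i-1} 2^{-\ell} \hat U^{-1}_{j,n-\ell} \big)} & \text{if } j \le i < n, \\[3.5ex]
2^{n-1} (1 + \epsilon\, 2^{-i}) & \text{if } i < j = n, \\[1ex]
2^{n-1} \big( 1 - \epsilon \sum_{\ell=1}^{n-j} 2^{-\ell} \hat U^{-1}_{j,n-\ell} \big) & \text{if } j < i = n, \\[1ex]
2^{n-1} + \epsilon & \text{if } i = j = n,
\end{cases}
\end{equation}
and the denominator, where there is one, is nonzero.
\end{theorem}

\begin{proof}
Write $A + \epsilon\, \bm e_i \bm e_j^T = LU$ and $p = U_{nn}$. Let $\bm w^T$ be the last row of $L^{-1}$, so that $w_n = 1$ and $\bm w^T (WV + \epsilon\, \bm e_i \bm e_j^T) = p\, \bm e_n^T$. Multiplying on the right by $V^{-1}$, which fixes $\bm e_n^T$, gives
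\[ \bm w^T W + \epsilon w_i \bm v^T = p\, \bm e_n^T, \qquad \text{where} \quad \bm v^T = \bm e_j^T V^{-1}. \]
Set $t_k = w_k + \dots + w_n$. The $k^{th}$ entry of $\bm w^T W$ is $w_k - t_{k+1} = t_k - 2t_{k+1}$ for $k < n$, and the last entry is $t_1$. Hence
\begin{equation}\label{eq:rec}
t_n = 1, \qquad t_k = 2 t_{k+1} - \epsilon w_i v_k \quad (k < n), \qquad p = t_1 + \epsilon w_i v_n.
\end{equation}
If $i = n$, then $w_i = 1$, and running the recurrence from $t_n$ back to $t_1$ gives
\begin{equation}\label{eq:last}
p = 2^{n-1} - \epsilon \sum_{k<n} 2^{k-1} v_k + \epsilon v_n.
\end{equation}
If $i < n$, then the step $k = i$ and the identity $t_i = w_i + t_{i+1}$ give $t_{i+1} = (1 + \epsilon v_i) w_i$ and $t_i = (2 + \epsilon v_i) w_i$. Running the recurrence from $t_i$ back to $t_1$, and from $t_{i+1}$ forward to $t_n$, we obtain
\begin{align}
p &= 2^{i-1} t_i - \epsilon w_i \sum_{k<i} 2^{k-1} v_k + \epsilon w_i v_n \notag \\
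  &= 2^i w_i \Big[ 1 + \tfrac12 \epsilon \Big( v_i - \sum_{k<i} 2^{k-i} v_k \Big) + \epsilon\, 2^{-i} v_n \Big], \label{eq:num} \\[1ex]
1 &= 2^{i+1-n} t_{i+1} + \epsilon w_i \sum_{i<k<n} 2^{k-n} v_k \notag \\
  &= 2^i w_i \Big[ 2^{1-n} + \epsilon \Big( 2^{1-n} v_i + 2^{-i} \sum_{i<k<n} 2^{k-n} v_k \Big) \Big]. \label{eq:den}
\end{align}
So the second bracket is nonzero, and $p$ is the first bracket divided by the second.

Finally, $\bm v = \bm e_n$ if $j = n$. If $j < n$, then $v_k = \hat U^{-1}_{jk}$ for $j \le k < n$ and $v_k = 0$ otherwise. With these values, the quotient of the brackets is the first three cases of Equation \ref{eq:main}, and Equation \ref{eq:last} is the last two. (Put $k = i - \ell$ in Equation \ref{eq:num}, and $k = n - \ell$ in Equations \ref{eq:last} and \ref{eq:den}.)
\end{proof}

The entries of $\bm v$ play no role until the last paragraph of the proof. The argument therefore also applies when an entire row is perturbed, as the first row is in the experiments of \cite[Section 3]{euz}.

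\begin{corollary}\label{cor:row}
Let $A = WV$ be as in Theorem \ref{theorem}, let $\bm b \in \mathbb{R}^n$, and set $\bm v^T = \bm b^T V^{-1}$. If $A + \epsilon\, \bm e_i \bm b^T$ has an LU factorization, then its last pivot is given by Equation \ref{eq:last} when $i = n$, and by the bracket in Equation \ref{eq:num} divided by the bracket in Equation \ref{eq:den} when $i < n$.
\end{corollary}

\begin{proof}
Replace $\bm e_j$ by $\bm b$ in the proof of Theorem \ref{theorem} and omit the last paragraph.
\end{proof}

\section{A Worked Example}\label{sec:example}

Without a perturbation, Equation \ref{eq:rec} is pure doubling: $t_k = 2^{n-k}$, $w_1 = 2^{n-2}$, and $p = 2^{n-1}$. A perturbation of row $i$ enters the recurrence multiplied by the weight $w_i$, so a small change to an early row can have a large effect.

To see this, let $n \ge 3$, perturb the $(1,n-1)$ entry, and suppose that the LU factorization exists. Here $\bm v = \bm e_{n-1}/\hat U_{n-1,n-1}$, so only the step $k = n-1$ differs from pure doubling. The other steps give $t_k = 2^{1-k} p$ for $k < n$, and in particular $w_1 = t_1 - t_2 = p/2$. The remaining step reads
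\[ 2^{2-n} p = 2 - \frac{\epsilon\, p}{2\, \hat U_{n-1,n-1}}, \qquad \text{that is,} \qquad p = \frac{4\, \hat U_{n-1,n-1}}{\epsilon + 2^{3-n}\, \hat U_{n-1,n-1}}. \]
This is the identity behind \cite[Corollary 2.5]{euz}. For the matrix $W$ itself, with $n = 100$ and $\epsilon = 10^{-8}$, the exact last pivot falls from $2^{99} \approx 6.3 \times 10^{29}$ to about $4 \times 10^{8}$.

\end{document}
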